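# Minimax Estimation of Latent Position Random Graphs with Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent position random graph (LPRG), edge probabilities are the values of a positive definite kernel at hidden positions. The two basic tasks are to estimate the Gram matrix and to estimate the feature vectors of the nodes (graph embedding). The minimax theory of smooth graphons does not use positive definiteness, and the theory of spectral methods uses smoothness only through eigenvalue decay. Neither gives the optimal rates for LPRGs. For $\alpha$-Hölder kernels on $[0,1]^d$, with arbitrary $\alpha$ and $d$, (i) we show that the $L^2$ metric entropy has order $\varepsilon^{-d/\alpha-d/(\alpha+d)}$, in place of the classical $\varepsilon^{-2d/\alpha}$. (ii) We determine the minimax risk of both tasks up to constant factors, from large constant degree to dense graphs. For the Gram matrix of a dense graph there are three regimes, separated at $\alpha/d=(\sqrt3-1)/2$ and $\alpha/d=1/\sqrt2$. (iii) We prove that adjacency spectral embedding is polynomially suboptimal for every embedding dimension, and we match its Gram matrix rate with a lower bound for low-degree polynomials.

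**Keywords:** latent position random graph, graphon estimation, graph embedding, metric entropy, minimax rate

## 1. Introduction

Positive definite kernels are the standard model of similarity in machine learning. Two of their properties matter here. (i) A kernel is an inner product of feature vectors (Aronszajn, 1950). (ii) The eigenvalues of a Hölder kernel decay faster than those of a general symmetric function of the same smoothness (Reade, 1983; Kühn, 1987). We ask how much easier a smooth function is to learn once it is known to be a kernel.

The question arises directly in network analysis. Latent space models (Hoff et al., 2002) give each node a hidden position and connect two nodes with a probability that depends on their positions. In latent position random graphs (LPRGs; Tang et al., 2013) this link function is a kernel. Constant kernels give Erdős–Rényi graphs, and linear kernels give random dot product graphs. From one observed graph, one wants to recover the hidden Gram matrix, for link prediction, or the feature vectors, for classification and testing.

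One line of work uses smoothness alone. For $\alpha$-Hölder links and one-dimensional positions, Gao et al. (2015) showed that the minimax mean squared error on $n$ nodes is $n^{-2\alpha/(\alpha+1)}+\log(n)/n$. Klopp et al. (2017) treated sparse graphs. The lower bound behind the first term uses indefinite links, so it does not apply to LPRGs.

A second line uses the spectrum alone. Chatterjee (2015) obtained the rate $n^{-1/2}$ for arbitrary bounded Gram matrices. Xu (2018) bounded the error of singular value thresholding in terms of eigenvalue decay. Combined with (ii) above, this gives $n^{-(2\alpha+d)/(2\alpha+2d)}$ for kernels in dimension $d$. Spectral rates are minimax up to logarithms when only the decay is assumed (Chen and Lei, 2024). For graph embedding, the minimax rate is known at fixed rank (Xie and Xu, 2020). For infinite rank, Tang et al. (2013) and Lei (2021) gave upper bounds that depend on eigengaps.

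To our knowledge, three questions have remained open for smooth LPRGs: (i) the size of the kernel class, as measured by metric entropy, (ii) the minimax rates of the two tasks, and (iii) whether spectral embedding attains them. Our **contributions** answer all three.

1. We find the exact order of the $L^2$ entropy of Hölder kernels. This also gives the minimax rates of similarity learning and of covariance estimation from two observations per curve.
2. We find the minimax rates of Gram matrix estimation and of graph embedding, with no logarithmic gap and no eigengap condition. For Lipschitz kernels in the plane, both earlier bounds for the Gram matrix equal $n^{-2/3}$, and the true rate is $n^{-6/7}$.
3. We find the exact worst-case rates of adjacency spectral embedding. For the Gram matrix we match them with a low-degree lower bound, following an argument of Luo and Gao (2024).

Section 2 formulates the problem, Section 3 gives the estimators and their guarantees, and Section 4 concludes. All proofs are in the supplement.

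## 2. Problem Formulation

We first fix **notations**. Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1$ be the vector of ones. The operator, Frobenius (Hilbert–Schmidt) and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a symmetric matrix $G$, the matrix $G_+$ has the negative eigenvalues of $G$ replaced by zero. A kernel is a symmetric function all of whose Gram matrices are positive semi-definite. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H_k$, and its feature map is $\phi(x)=k(\cdot,x)$.

Fix $d\ge1$, $\alpha>0$ and $L\ge1$, and put
$$\mathcal X=[0,1]^d,\qquad a=\alpha/d,\qquad s=\lceil\alpha\rceil-1 .$$
All constants, including those in $\lesssim$ and $\asymp$, depend only on $(\alpha,d,L)$. For a function $k$ on $\mathcal X^2$, let
$$\|k\|_\alpha=\max_{|\beta|\le s}\sup|\partial^\beta k|+\max_{|\beta|=s}\sup_{w\ne w'}\frac{|\partial^\beta k(w)-\partial^\beta k(w')|}{|w-w'|^{\alpha-s}} .$$
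Let $\mathcal K$ be the set of kernels $k:\mathcal X^2\to[0,1]$ with $\|k\|_\alpha\le L$. For a probability measure $\mu$ on $\mathcal X$, the entropy $H(\varepsilon,\mu)$ is the logarithm of the size of a smallest $\varepsilon$-net of $\mathcal K$ in $L^2(\mu\otimes\mu)$, with elements in $\mathcal K$.

For $j\ge0$, partition $\mathcal X$ into $N_j=2^{jd}$ dyadic cubes. Let $V_j$ consist of the functions that, on each cube, are polynomials of degree at most $s$ in every coordinate. These spaces are nested, and $\dim V_j\lesssim N_j$.

An LPRG has an unknown kernel $k\in\mathcal K$, unknown positions $x=(x_i)\in\mathcal X^n$ and a sparsity level $\rho\in(0,1]$. Its Gram matrix is $K=K(k,x)=[k(x_i,x_l)]_{i,l=1}^n$. We observe a symmetric matrix $A$ with zero diagonal and independent entries
$$A_{il}\sim\mathrm{Bernoulli}(\rho K_{il}),\qquad i<l .$$
Write
$$Y=A/\rho,\qquad D=n\rho,\qquad S=n^2\rho .$$
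Thus $D$ is the scale of the degrees and $S$ is the scale of the number of edges. Throughout, $D$ exceeds a sufficiently large constant.

Our **goal** is to estimate $K$ by a matrix $\hat K$, and the feature vectors by the rows of a matrix $\hat\Phi\in\mathbb R^{n\times n}$. The losses are
$$\ell_G(\hat K)=\frac{\|\hat K-K\|_F^2}{n^2},\qquad \ell_E(\hat\Phi)=\min_{\Phi\in\mathbb R^{n\times n}:\ \Phi\Phi^\top=K}\frac{\|\hat\Phi-\Phi\|_F^2}{n}.$$

**Remarks:**

- The minimum in $\ell_E$ reflects that feature vectors are defined only up to an isometry. The target is the whole feature map, without truncation.
- The worst-case risk of an estimator is the supremum of its expected loss over $k\in\mathcal K$ and $x\in\mathcal X^n$. The minimax risk is the smallest worst-case risk.

## 3. Proposed Estimators

Let $\Gamma\subset\mathcal X$ be a regular grid with mesh of order $D^{-1/(2\min\{\alpha,1\})}$. Then
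$$\log|\Gamma|\lesssim\log D,\quad\text{and rounding its arguments to }\Gamma\text{ changes any }k\in\mathcal K\text{ by }\lesssim D^{-1/2}.\tag{1}$$

**Gram matrix.** Define
$$N_G=\min\Big\{n,\ S^{\frac{a+1}{2a^2+4a+1}}\Big\},\qquad \psi=\Big(\frac{N_G}{S^{a+1}}\Big)^{\frac1{a+2}} .\tag{2}$$
For each $z\in\Gamma^n$, with empirical measure $\mu_z$, take a smallest $\sqrt\psi$-net of $\mathcal K$ in $L^2(\mu_z\otimes\mu_z)$. Let $\mathcal N$ collect the matrices $K(k',z)$, over all $z$ and all $k'$ in the net of $z$. Set
$$\hat K\in\arg\min_{G\in\mathcal N}\sum_{i<l}(Y_{il}-G_{il})^2 .$$

**Embedding.** Let $N_E=N_j$ be the largest power of $2^d$ with
$$N_E\le\min\big\{S^{1/(2a+3)},\ (D/\log D)^{1/(2a+1)}\big\}.\tag{3}$$
For $z\in\Gamma^n$, let $P_z$ be the orthogonal projection of $\mathbb R^n$ onto $\{(f(z_i))_{i\in[n]}:f\in V_j\}$. Let $R_z$ be the diagonal 0–1 matrix that keeps the nodes with $(P_z)_{ii}\le N_E^{1+a}/n$, and let $B_z=P_zR_z$. Set
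$$\hat z\in\arg\max_{z\in\Gamma^n}\operatorname{tr}(B_zYB_z^\top),\qquad \hat\Phi=\big((B_{\hat z}YB_{\hat z}^\top)_+\big)^{1/2}.$$
For $\alpha\le1$, this criterion is kernel $k$-means with very small clusters discarded.

**Spectral embedding.** For comparison, let $\hat K_r$ be a positive semi-definite matrix of rank at most $r$ nearest to $Y$ in Frobenius norm. The adjacency spectral embedding in dimension $r$ is $\hat K_r^{1/2}$, up to an isometry.

### 3.1 Main Results

Our first theorem measures the size of the kernel class.

**Theorem 1 (Entropy of smooth kernels).**

(i) Let $\mu$ be supported on at most $n$ points, where $n=\infty$ allows any $\mu$. For $0<\varepsilon\le1$,
$$H(\varepsilon,\mu)\lesssim\Big(\frac{\min\{n,\varepsilon^{-1/a}\}}{\varepsilon^2}\Big)^{\frac1{a+1}} .$$

(ii) For the Lebesgue measure and all sufficiently small $\varepsilon$,
$$H(\varepsilon,\mu)\asymp\varepsilon^{-\frac d\alpha-\frac d{\alpha+d}} .$$

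The next two theorems give the minimax rates.

**Theorem 2 (Gram matrix).** The minimax risk for $\ell_G$ has order
$$\psi+\frac{\log D}{D}=\min\Big\{S^{-\frac{2a(a+1)}{2a^2+4a+1}},\ \Big(\frac n{S^{a+1}}\Big)^{\frac1{a+2}}\Big\}+\frac{\log D}{D},$$
and $\hat K$ attains it. The lower bound also holds for i.i.d. uniform positions.

**Theorem 3 (Embedding).** The minimax risk for $\ell_E$ has order
$$S^{-\frac a{2a+3}}+\Big(\frac{\log D}{D}\Big)^{\frac a{2a+1}},$$
and $\hat\Phi$ attains it. The lower bound also holds for i.i.d. uniform positions.

Spectral methods and low-degree polynomials fall short of these rates.

**Theorem 4 (Spectral and low-degree rates).**

(i) Let $D\ge\log n$. The worst-case risks of $\hat K_r$ and $\hat K_r^{1/2}$, minimized over $r$, have orders $D^{-\frac{2a+1}{2a+2}}$ and $D^{-\frac a{2a+2}}$, respectively. Both are attained at $r=\lceil D^{1/(2a+2)}\rceil$.

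(ii) Every estimator of $K$ whose entries are polynomials of degree at most $\Delta$ in $A$ has worst-case risk $\gtrsim(\Delta+1)^{-4}D^{-\frac{2a+1}{2a+2}}$.

Positive definiteness also helps when the positions are observed.

**Corollary 5 (Observed positions).** Suppose that we observe $m$ i.i.d. uniform pairs $(X_l,X_l')\in\mathcal X^2$, each together with either

- (i) an independent label with law $\mathrm{Bernoulli}(k(X_l,X'_l))$, or
- (ii) the values at $X_l$ and $X'_l$ of an independent centered Gaussian process with covariance $k$, each with independent standard normal noise.

In both models, the minimax squared $L^2(\mathcal X^2)$ risk over $\mathcal K$ has order $m^{-\frac{2a(a+1)}{2a^2+4a+1}}$.

**Remarks (convergence rates):**

- **Origin of the exponent.** At accuracy $\varepsilon$, a general Hölder function on $\mathcal X^2$ has $N^2$ free coefficients, where $N=\varepsilon^{-1/a}$ (Kolmogorov and Tikhomirov, 1959). For a kernel, the block that couples $M$ coarse cells with $N$ fine cells has nuclear norm $\lesssim(MN)^{-a/2}$. This leaves room for $MN$ free coefficients of size $\varepsilon$ only when $M\lesssim\varepsilon^{-1/(a+1)}$. The hardest kernels therefore couple two different scales.

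- **Dense graphs.** For $\rho=1$, the rate in Theorem 2 is
$$\begin{cases}n^{-\frac{2a+1}{a+2}},&0<a\le\frac{\sqrt3-1}2,\\[2pt] n^{-\frac{4a(a+1)}{2a^2+4a+1}},&\frac{\sqrt3-1}2\le a<\frac1{\sqrt2},\\[2pt] \log(n)/n,&a\ge\frac1{\sqrt2}.\end{cases}$$
It is polynomially smaller than both earlier bounds for every $a<1$. The table gives the exponent of $1/n$.

| Bound | $a=1/4$ | $a=1/2$ | $a=3/4$ |
|---|---|---|---|
| Smoothness alone, $2a/(a+1)$ | 2/5 | 2/3 | 6/7 |
| Spectrum alone, $(2a+1)/(2a+2)$ | 3/5 | 2/3 | 5/7 |
| Minimax (Theorem 2) | 2/3 | 6/7 | 1 |

- **Covariance estimation.** For $d=1$ and $\alpha=2$, Corollary 5 gives $m^{-12/17}$. The familiar rate of bivariate smoothing is $m^{-2/3}$ (Hall et al., 2006).

**Remarks (computational complexity):** The estimators $\hat K$ and $\hat\Phi$ use $(\alpha,d,L,\rho)$ and search over exponentially large sets. Since $S\ge D^2$, their rates beat the spectral rates by a power of $D$ for every $a$. Theorem 4(ii) is evidence that this gap is computational. It does not rule out all polynomial-time algorithms.

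## 4. Conclusions

We determined the entropy of Hölder kernels and the minimax rates of Gram matrix estimation and graph embedding for the resulting LPRGs. It remains open (i) whether the polynomial-time rate of graph embedding equals the spectral one, (ii) what the rates are for the error of the worst node, and (iii) how to adapt to unknown smoothness and dimension under the embedding loss.

# Supplement

Section A states the external results that we use. Section B contains our auxiliary lemmas, followed by the proofs of the main statements.

## A. External Results

**Lemma 6 (Nets and random matrices; Vershynin, 2018).**

(i) (Sudakov.) A set $T\subset\mathbb R^p$ has an $\varepsilon$-net of log-size $\lesssim\varepsilon^{-2}(\mathbb E\sup_{t\in T}\langle g,t\rangle)^2$, where $g$ is standard Gaussian.

(ii) A $p\times q$ matrix, $p\le q$, with i.i.d. standard Gaussian or uniform sign entries has operator norm at most $C(\sqrt q+t)$ with probability at least $1-2e^{-t^2}$.

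(iii) The unit ball of a $p$-dimensional normed space has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^p$.

**Lemma 7 (Lower bound tools; Tsybakov, 2009).**

(i) (Le Cam, Pinsker.) Let $\omega$ be a uniform sign, and let the data have law $\mathbb P_\omega$. Every estimator of $\gamma\omega$ has mean squared error at least $\gamma^2\big(1-\sqrt{\mathrm{KL}(\mathbb P_+,\mathbb P_-)/2}\big)$.

(ii) (Fano.) Let $q$ be uniform on $[N]$, and let the data have law $\mathbb P_q$. For any law $\mathbb P_0$, every estimator of $q$ errs with probability at least $1-\big(N^{-1}\sum_q\mathrm{KL}(\mathbb P_q,\mathbb P_0)+\log2\big)/\log N$.

(iii) (Varshamov–Gilbert.) For $p\ge8$, the cube $\{\pm1\}^p$ contains at least $2^{p/8}$ points at mutual Hamming distance at least $p/8$.

**Lemma 8 (Powers and Størmer, 1970).** Positive semi-definite matrices satisfy $\|G_1^{1/2}-G_2^{1/2}\|_F^2\le\|G_1-G_2\|_*$.

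**Lemma 9 (Bandeira and van Handel, 2016).** Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered, bounded by $1$, and of variance at most $\rho$. Then $\mathbb E\|X\|^2\lesssim n\rho+\log n$.

**Lemma 10 (Schramm and Wein, 2022, Theorem 2.7).** Let $\theta$ be a bounded random variable, jointly distributed with $(p_e)_{e\in I}\in[\tau_0,\tau_1]^I$, where $0<\tau_0\le\tau_1<1$. Given these, let the $A_e\sim\mathrm{Bernoulli}(p_e)$ be independent. Every polynomial $f$ of degree at most $\Delta$ satisfies
$$\mathbb E(f(A)-\theta)^2\ge\mathbb E\theta^2-\sum_{F\subseteq I,\ |F|\le\Delta}\frac{\kappa_F^2}{(\tau_0(1-\tau_1))^{|F|}},$$
where $\kappa_F$ is the joint cumulant of $\theta$ and $(p_e)_{e\in F}$.

## B. Own Results

### B.1 Lemmas to the Proofs of Theorems 1–4

Write $Y=K-\operatorname{diag}(K)+E$, where $\operatorname{diag}(K)$ is the diagonal part of $K$. The entries $E_{il}$, $i<l$, are independent and centered. Both their absolute values and their variances are at most $1/\rho$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
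$$\mathbb Ee^{tE_{il}}\le e^{t^2/\rho}\qquad(|t|\le\rho).\tag{4}$$
Bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}\big(\mathrm{Bernoulli}(\rho u),\mathrm{Bernoulli}(\rho v)\big)\le16\rho(u-v)^2\qquad(u,v\in[1/4,3/4]).\tag{5}$$

The first lemma is a pointwise form of the trace estimate behind the eigenvalue bounds of Reade (1983) and Kühn (1987).

**Lemma 11 (Approximation of the feature map).** For $k\in\mathcal K$ and $j\ge0$ there is a map $\phi_j:\mathcal X\to\mathcal H_k$ such that $\langle\phi_j(\cdot),h\rangle\in V_j$ for all $h\in\mathcal H_k$, and, for all $x,y\in\mathcal X$,
$$|k(x,y)-\langle\phi_j(x),\phi(y)\rangle|\lesssim N_j^{-a},\qquad\|\phi(x)-\phi_j(x)\|^2\lesssim N_j^{-a}.$$

*Proof.* On the cube containing $x$, write tensor Lagrange interpolation of degree $s$ as $f\mapsto\sum_tw_t(x)f(y_t)$, with nodes rescaled from a fixed reference cube. Then $\sum_t|w_t(x)|\lesssim1$. Put $\phi_j(x)=\sum_tw_t(x)\phi(y_t)$ and $g=\phi(x)-\phi_j(x)$.

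The number $g(y)$ is the interpolation error of $k(\cdot,y)$ at $x$. Interpolation reproduces Taylor polynomials of degree $s$, so $\sup_y|g(y)|\lesssim2^{-j\alpha}=N_j^{-a}$. By the reproducing property,
$$\|g\|^2=g(x)-\sum_tw_t(x)g(y_t)\lesssim N_j^{-a}.\qquad\blacksquare$$

We record two consequences. Given $\mu$, let $P_j$ be the projection of $L^2(\mu)$ onto $V_j$, and let $\Psi:\mathcal H_k\to L^2(\mu)$ be the inclusion. Then $T=\Psi\Psi^*$ is the integral operator of $k$, and $\|T\|_F=\|k\|_{L^2(\mu\otimes\mu)}$. Projection gives the best approximation in $V_j$. Applying this to each $k(\cdot,y)$, and to each element of an orthonormal basis of $\mathcal H_k$, yields
$$\|(I-P_j)T\|_F\lesssim N_j^{-a},\qquad\|(I-P_j)\Psi\|_F^2\lesssim N_j^{-a}.\tag{6}$$
In the same way, if $x,z\in\mathcal X^n$ and $P$ projects onto $\{(f(z_i))_i:f\in V_j\}$, then
$$\operatorname{tr}\big((I-P)K(k,x)\big)\le\sum_{i=1}^n\|\phi(x_i)-\phi_j(z_i)\|^2.\tag{7}$$

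The next two lemmas are versions of standard facts. For the square case of the first, see Hinrichs et al. (2017).

**Lemma 12 (Nuclear norm balls).** For $p\le q$, the set $\{B\in\mathbb R^{p\times q}:\|B\|_*\le\tau\}$ has a Frobenius $\varepsilon$-cover of log-size $\lesssim pq\log\big(1+\tau^2/(p\varepsilon^2)\big)$.

*Proof.* Lemma 6(i)–(ii) gives log-size $\lesssim q\tau^2/\varepsilon^2$, which proves the claim for $\varepsilon\ge\varepsilon_0:=\tau/\sqrt p$. For smaller $\varepsilon$, cover at radius $\varepsilon_0$. Then cover each ball by $(3\varepsilon_0/\varepsilon)^{pq}$ balls of radius $\varepsilon$, using Lemma 6(iii). ∎

**Lemma 13 (Least squares).** Let $(U_l,Z_l)$ be independent pairs with $Z_l=f(U_l)+E_l$. Suppose that $\mathbb E[e^{tE_l}\mid U_l]\le e^{t^2/\rho}$ for $|t|\le\rho$, where $\rho\le1$. Let $f$ and the members of a finite class $\mathcal N$ take values in $[0,1]$, and write $\|h\|_U^2=\sum_l\mathbb Eh(U_l)^2$. The least squares estimator $\hat g$ over $\mathcal N$ satisfies
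$$\mathbb E\|\hat g-f\|_U^2\le4\min_{g\in\mathcal N}\|g-f\|_U^2+32\rho^{-1}\log|\mathcal N| .$$

*Proof.* Fix $g$, and put $h_l=(g-f)(U_l)$, $W_g=\sum_l(h_l^2-2E_lh_l)$ and $t=\rho/8$. Then
$$\mathbb E\big[e^{-t(h_l^2-2E_lh_l)}\mid U_l\big]\le e^{-th_l^2/2}\le1-th_l^2/4 .$$
By independence, $\mathbb E\exp\{t(\|g-f\|_U^2/4-W_g)\}\le1$. Jensen's inequality gives
$$\mathbb E\max_{g\in\mathcal N}\big(\|g-f\|_U^2/4-W_g\big)\le t^{-1}\log|\mathcal N|.$$
Finally, $\hat g$ minimizes $W_g$, and $\mathbb EW_g=\|g-f\|_U^2$ for each fixed $g$. ∎

For the lower bounds, fix a smooth $u:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ and $u=1$ on $[1/4,3/4]^d$. The *bump* of a cube is $u$ rescaled to that cube, and its *plateau* is the image of $[1/4,3/4]^d$. For bumps $u_p$ of disjoint cubes with sides $h_p\le1$, the products $u_p(x)u_q(y)$ have disjoint supports. Hence
$$\Big\|\sum_{p,q}c_{pq}u_p(x)u_q(y)\Big\|_\alpha\lesssim\max_{p,q}|c_{pq}|\min\{h_p,h_q\}^{-\alpha}.\tag{8}$$
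Below, $c_0>0$ is a sufficiently small constant, and a *$d$-th power* is the $d$-th power of a positive integer.

**Two-scale kernels.** Let $M\le N$ be $d$-th powers, and let $\gamma>0$ satisfy
$$\gamma^2\le c_0^2\min\{N^{-2a},\,M^{-a-1}N^{-a}\}.\tag{9}$$
Divide $[0,1/2]^d$ into $M$ equal coarse cubes with bumps $u_p$, and $[1/2,1]^d$ into $N$ equal fine cubes with bumps $v_q$. Put $\sigma^2=c_0M^{-a}$ and $\tau=\gamma\sqrt M/\sigma$. For $\omega\in\{\pm1\}^{M\times N}$ with columns $\omega_q$, define
$$\varphi_\omega(x)=\sigma\sum_pu_p(x)e_p+\frac\tau{\sqrt M}\sum_qv_q(x)\omega_q\in\mathbb R^M,\qquad k_\omega(x,y)=\tfrac12+\langle\varphi_\omega(x),\varphi_\omega(y)\rangle,$$
where $(e_p)$ is the standard basis.

**Lemma 14 (Two-scale kernels).**

(i) The kernel $k_\omega$ lies in $\mathcal K$ and takes values in $[1/4,3/4]$. It equals $\frac12+\gamma\omega_{pq}$ on the product of coarse plateau $p$ and fine plateau $q$.

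(ii) Flipping $\omega_{pq}$ changes $k_\omega$ by at most $2\gamma$ between coarse cube $p$ and fine cube $q$. It changes $k_\omega$ by at most $2\gamma/\sqrt M$ between fine cube $q$ and the other fine cubes, and nowhere else.

(iii) Suppose also that $N\le n$ and $\gamma^2\le c_0^2MN/S$. For uniform $\omega$ and i.i.d. uniform positions, every estimator has $\mathbb E\ell_G\gtrsim\gamma^2$.

*Proof.* By (9), $\tau^2\le c_0N^{-a}\le\sigma^2$. In $k_\omega-\frac12$, the coarse–coarse coefficients are at most $c_0M^{-a}$. The mixed coefficients are $\pm\gamma$, and the fine–fine ones have modulus at most $\tau^2$, so both are at most $c_0N^{-a}$ in modulus. By (8), $\|k_\omega-\frac12\|_\alpha\le1/4$, which gives (i). Part (ii) follows from $\tau^2/M\le\sigma\tau/M=\gamma/\sqrt M$.

For (iii), fix $i\ne l$. With probability $16^{-d}$, the point $x_i$ lies in a coarse plateau and $x_l$ lies in a fine plateau. Condition on these being plateaus $p$ and $q$, so that $K_{il}=\frac12+\gamma\omega_{pq}$. Reveal all positions and all other signs.

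Let $n_p$ and $n'_q$ count the positions in the two cubes. Their conditional moments satisfy $\mathbb En_pn'_q\le(1+n/M)(1+n/N)$ and $\mathbb En'_q\le1+n/N$. The divergence between the laws of $A$ under $\omega_{pq}=\pm1$ therefore obeys
$$\mathbb E\,\mathrm{KL}\overset{(a)}\lesssim\rho\gamma^2\,\mathbb E\big[n_pn'_q+nn'_q/M\big]\overset{(b)}\lesssim\frac{S\gamma^2}{MN}\le c_0^2 .$$
Here (a) uses (ii) and (5), and (b) uses $M\le N\le n$. By Lemma 7(i) and Jensen's inequality, the conditional mean squared error for $K_{il}$ is at least $\gamma^2/2$. Sum over $i\ne l$. ∎

**Block kernels.** Divide $\mathcal X$ into $N$ equal cubes with bumps $u_q$, and let
$$k_{N,\beta}(x,y)=\tfrac12+\beta\sum_qu_q(x)u_q(y),\qquad0\le\beta\le c_0N^{-a}.$$
By (8), this kernel lies in $\mathcal K$ and takes values in $[1/4,3/4]$. The next lemma realizes the clustering term of Gao et al. (2015) within $\mathcal K$.

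**Lemma 15 (Cost of unknown positions).** Let $N$ be the least $d$-th power with $N^{2a+1}\ge D/\log D$, and let $\beta=c_0N^{-a}$. For the kernel $k_{N,\beta}$ and i.i.d. uniform positions, every estimator has $\mathbb E\ell_G\gtrsim N^{-2a-1}\asymp\log(D)/D$.

*Proof.* Fix a node $i$ and reveal all other positions. Since $N\lesssim n^{1/(2a+1)}$, a Chernoff bound shows that, with probability at least $1/2$, every plateau contains $\gtrsim n/N$ of them. Independently, $x_i$ lies in a plateau with probability $2^{-d}$. Condition on both events. The index $q$ of the plateau of $x_i$ is then uniform, and the $N$ candidates for row $i$ of $K$ have mutual squared distances $\gtrsim\beta^2n/N$.

Only the edges at $i$ depend on $q$. Let $\mathbb P_0$ give each of them probability $\rho/2$. By (5),
$$\frac1N\sum_q\mathrm{KL}(\mathbb P_q,\mathbb P_0)\le\frac{16D\beta^2}N\le16c_0^2\log D\le\frac{\log N}4 .$$
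By Lemma 7(ii), the candidate nearest to the estimated row is wrong with probability at least $1/2$. The expected squared error of row $i$ is thus $\gtrsim\beta^2n/N$. Sum over $i$. ∎

The last lemma transfers lower bounds from one loss to the other.

**Lemma 16 (From embeddings to Gram matrices).** Suppose that, under a prior, $G=K-\frac12\mathbf 1\mathbf 1^\top$ satisfies $\|G\|\le\lambda n$ with probability at least $1-\eta$. For every embedding estimator $\tilde\Phi$ there is an estimator $\tilde K$ with
$$\mathbb E\ell_G(\tilde K)\le8\lambda\,\mathbb E\ell_E(\tilde\Phi)+8\lambda^2+\eta .$$

*Proof.* Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Let $\Xi$ be the Frobenius projection of $\Pi\tilde\Phi$ onto the operator norm ball of radius $\sqrt{\lambda n}$. Define $\tilde K$ by clipping the entries of $\frac12\mathbf 1\mathbf 1^\top+\Xi\Xi^\top$ to $[0,1]$.

Suppose that $\|G\|\le\lambda n$, and let $\Phi$ attain the minimum in $\ell_E(\tilde\Phi)$. Since $(\Pi\Phi)(\Pi\Phi)^\top=\Pi G\Pi$, the matrix $\Pi\Phi$ lies in that ball. Projection onto a convex set is a contraction, so
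$$\|\Xi\Xi^\top-\Pi G\Pi\|_F\le2\sqrt{\lambda n}\,\|\Xi-\Pi\Phi\|_F\le2\sqrt{\lambda n}\,\|\tilde\Phi-\Phi\|_F .$$
Moreover, $G-\Pi G\Pi=(I-\Pi)G+\Pi G(I-\Pi)$ has Frobenius norm at most $2\lambda n$, because each term has rank at most one. Hence $\ell_G\le8\lambda\ell_E+8\lambda^2$. On the remaining event, $\ell_G\le1$. ∎

### B.2 Proofs

#### B.2.1 Proof of Theorem 1

**Upper bound.** Let $J\ge0$ be the least integer with $N_J\ge\min\{n,\varepsilon^{-1/a}\}$. If $N_J\ge n$, replace $P_J$ by the identity of $L^2(\mu)$, which has rank at most $n$. In either case, (6) gives $\|T-P_JTP_J\|_F\lesssim\varepsilon$.

Let $Q_j=P_j-P_{j-1}$ for $0\le j\le J$, with $P_{-1}=0$. The blocks $Q_iTQ_j$ are mutually orthogonal and sum to $P_JTP_J$. By symmetry, it suffices to cover those with $i\le j$. After padding with zeros, such a block is a $CN_i\times CN_j$ matrix, and
$$\|Q_iTQ_j\|_*\overset{(a)}\le\|Q_i\Psi\|_F\,\|Q_j\Psi\|_F\overset{(b)}\lesssim(N_iN_j)^{-a/2}.$$
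Step (a) uses the factorization $T=\Psi\Psi^*$. Step (b) uses $Q_j=Q_j(I-P_{j-1})$ together with (6), or $\|\Psi\|_F\le1$ when $j=0$.

Put
$$M=(N_J^a\varepsilon^2)^{-1/(a+1)},\qquad b_i=N_i/M,\qquad y_j=N_j/N_J\le1 .$$
Choose $\theta$ with $1/(a+1)<\theta<\min\{1,1/a\}$. Then choose $\delta>0$ so small that $\theta(a+1-\delta)>1$ and $\theta(a+\delta)<1$. Cover block $(i,j)$ at radius $\varepsilon_{ij}$, where
$$\varepsilon_{ij}^2=\varepsilon^2\,y_j^\delta\min\{b_i,1/b_i\}^\delta .$$
Both $(b_i)$ and $(y_j)$ are geometric sequences, so $\sum_{i,j}\varepsilon_{ij}^2\lesssim\varepsilon^2$. By Lemma 12, the product of these covers has log-size
$$\lesssim MN_J\sum_{i\le j\le J}b_iy_j\log\Big(1+C\,b_i^{-a-1}\,y_j^{-a-\delta}\max\{b_i,1/b_i\}^\delta\Big).$$
The sum is bounded by a constant:

- **Terms with $b_i\le1$.** Each is $\lesssim b_iy_j\big(1+\log(1/b_i)+\log(1/y_j)\big)$, and these bounds are summable.
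- **Terms with $b_i>1$.** Since $\log(1+t)\le t^\theta/\theta$, each is $\lesssim b_i^{1-\theta(a+1-\delta)}y_j^{1-\theta(a+\delta)}$. These bounds are summable by the choice of $\theta$ and $\delta$.

We obtain a $C\varepsilon$-cover of log-size $\lesssim MN_J=(N_J/\varepsilon^2)^{1/(a+1)}$. Moving its centers into $\mathcal K$ at most doubles the radius. Rescaling $\varepsilon$ proves (i). The case $n=\infty$ is the upper bound in (ii).

**Lower bound.** Let $N$ be a large $d$-th power, and let $M$ be the largest $d$-th power not exceeding $N^{a/(a+1)}$. Then $\gamma=c_0N^{-a}$ satisfies (9). Lemmas 7(iii) and 14(i) give at least $2^{MN/8}$ kernels in $\mathcal K$ at mutual $L^2$ distance at least $cN^{-a}$. Take the largest $N$ with $cN^{-a}>2\varepsilon$. Then
$$H(\varepsilon,\mu)\gtrsim MN\asymp\varepsilon^{-1/a-1/(a+1)}.\qquad\blacksquare$$

#### B.2.2 Proof of Theorem 2

Let $N_*=S^{(a+1)/(2a^2+4a+1)}$. Since $S^{a+1}=N_*^{2a(a+2)+1}$, definition (2) gives
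$$\psi\le N_G^{-2a},\quad\text{with equality when }N_G=N_*.\tag{10}$$

**Upper bound.** Whether $N_G=n$ or $N_G=N_*$, we have $\min\{n,\psi^{-1/(2a)}\}\le N_G$. By (1) and Theorem 1(i),
$$\log|\mathcal N|\lesssim n\log D+(N_G/\psi)^{1/(a+1)}=n\log D+S\psi .$$
Rounding $x$ to the grid shows that some $G\in\mathcal N$ has $\ell_G(G)\lesssim\psi+1/D$. By (4), Lemma 13 applies to the pairs $i<l$ as deterministic design points. The diagonal adds at most $1/n$ to the loss. Therefore
$$\mathbb E\ell_G(\hat K)\lesssim\psi+\frac1D+\frac{\log|\mathcal N|}{S}+\frac1n\lesssim\psi+\frac{\log D}D .$$

**Lower bound.** Lemma 15 gives the term $\log(D)/D$. For the other term, let $M_G=(S/N_G^{a+1})^{1/(a+2)}$, so that
$$M_G^{-a-1}N_G^{-a}=M_GN_G/S=\psi .$$
We have $M_G\ge1$, because $(a+1)^2\le2a^2+4a+1$. We also have $M_G\le N_G$, which is equivalent to $S\le N_G^{2a+3}$. If $N_G=n$, this follows from $S\le n^2$. If $N_G=N_*$, it follows from $(a+1)(2a+3)\ge2a^2+4a+1$.

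Round $M_G$ and $N_G$ down to $d$-th powers $M\le N\le n$, which loses factors of at most $2^d$. By (10), all conditions of Lemma 14(iii) hold for some $\gamma$ with $\gamma^2\asymp\psi$. ∎

#### B.2.3 Proof of Theorem 3

**Upper bound.** Write $N=N_E$ and $\Phi=K^{1/2}$. Define
$$\xi=\max_{z\in\Gamma^n}\|B_z(Y-K)B_z^\top\|_*,\qquad\Lambda(z)=\operatorname{tr}K-\operatorname{tr}(B_zKB_z^\top).$$
Both $P_z$ and $R_z$ are orthogonal projections, so
$$\Lambda(z)=\|(I-R_z)\Phi\|_F^2+\|(I-P_z)R_z\Phi\|_F^2\ge\tfrac12\|\Phi-B_z\Phi\|_F^2 .\tag{11}$$

- **Term $\Lambda$.** Let $z^*$ be the rounding of $x$. Since $\operatorname{tr}P_{z^*}\lesssim N$, the matrix $R_{z^*}$ discards $\lesssim nN^{-a}$ nodes. As $K_{ii}\le1$, this gives $\|(I-R_{z^*})\Phi\|_F^2\lesssim nN^{-a}$.

  By (1) and (3), $\|\phi(x_i)-\phi(z^*_i)\|^2\lesssim D^{-1/2}\le N^{-a}$. Lemma 11 and (7) then give $\|(I-P_{z^*})\Phi\|_F^2\lesssim nN^{-a}$. Hence $\Lambda(z^*)\lesssim nN^{-a}$, by the equality in (11) and the triangle inequality. The definition of $\hat z$ gives $\Lambda(\hat z)\le\Lambda(z^*)+2\xi$.

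- **Term $\xi$.** The missing diagonal contributes at most $\operatorname{tr}(B_zB_z^\top)\lesssim N\le nN^{-a}$.

  For the noise, consider the symmetric matrices $W=P_zWP_z$ with $\|W\|\le1$. By Lemma 6(iii), they have a $1/2$-net in operator norm of log-size $\lesssim N^2$. By duality, $\|B_zEB_z^\top\|_*$ is at most twice the maximum of $\langle F,E\rangle$ over $F=B_z^\top WB_z$, with $W$ in the net. The definition of $R_z$ gives $|F_{il}|\le N^{1+a}/n$, and $\|F\|_F^2\lesssim N$.

  We may therefore use (4) with $t=DN^{-1-a}$ to get
$$\mathbb E\exp\Big(t\sum_{i<l}F_{il}E_{il}\Big)\le\exp(Ct^2N/\rho).$$
  Applying Jensen's inequality to the maximum over all $z$ and $W$ yields
$$\mathbb E\xi\lesssim nN^{-a}+\frac{n\log D+N^2}t+\frac{tN}\rho\lesssim nN^{-a},$$
  where the last step uses both constraints in (3).

Let $B=B_{\hat z}$. The positive part of a symmetric matrix is a nearest positive semi-definite matrix in nuclear norm, so $\|(BYB^\top)_+-BKB^\top\|_*\le2\xi$. By the polar decomposition, $(BKB^\top)^{1/2}=B\Phi O$ for an orthogonal matrix $O$. Thus
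$$n\,\ell_E(\hat\Phi)\le2\|\hat\Phi-B\Phi O\|_F^2+2\|B\Phi-\Phi\|_F^2\overset{(a)}\le4\xi+4\Lambda(\hat z),$$
where (a) uses Lemma 8 and (11). Hence $\mathbb E\ell_E(\hat\Phi)\lesssim N_E^{-a}$, which is the stated rate.

**Lower bound.** We use two priors, both with i.i.d. uniform positions.

1. The two-scale prior in which $M=N$ is the least $d$-th power with $N^{2a+3}\ge S$, and $\gamma^2=c_0^2N^{-2a-1}$.
2. The block kernel of Lemma 15, with the value of $N$ given there.

By Lemmas 14(iii) and 15, every estimator has $\mathbb E\ell_G\gtrsim N^{-2a-1}$ under either prior.

In both cases $N\lesssim n^{1-c}$ for some $c>0$. Except with probability $2Ne^{-n/(3N)}$, every cube contains at most $2n/N$ positions. Under the first prior, Lemma 6(ii) also gives $\|\omega\|\lesssim\sqrt N$, except with probability $2e^{-N}$. On these events, $\|K-\frac12\mathbf 1\mathbf 1^\top\|$ is at most
$$\frac{2n}N\Big(\sigma^2+\frac{\tau^2\|\omega\|^2}M\Big)\quad\text{under the first prior},\qquad\frac{2n\beta}N\quad\text{under the second}.$$
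Lemma 16 thus applies with $\lambda\asymp N^{-a-1}$ and $\eta\lesssim N^{-2a-2}$. Since $D$, and hence $N$, is large, it gives $\mathbb E\ell_E\gtrsim N^{-a}$. The two values of $N$ give the two terms of the rate. ∎

#### B.2.4 Proof of Theorem 4

Let $r_0=D^{1/(2a+2)}\le\sqrt n$ and $\nu=n/\sqrt D$. In part (i), Lemma 9 gives $\mathbb E\|E\|^2\lesssim\nu^2$, and hence $\mathbb E\|Y-K\|^2\lesssim\nu^2$.

**Part (i), upper bound.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, and let $K_r$ be its rank-$r$ truncation. Apply Lemma 11 and (7) with $z=x$ and the largest $j$ for which $\dim V_j\le r$. If there is no such $j$, use $\operatorname{tr}K\le n$. For every $r\ge1$ we get $\sum_{l>r}\lambda_l\lesssim nr^{-a}$. By monotonicity, it follows that
$$\lambda_{r+1}\lesssim nr^{-1-a},\qquad\|K-K_r\|_F^2\lesssim n^2r^{-1-2a}.$$

The matrix $G=\hat K_r-K_r$ has rank at most $2r$. Optimality of $\hat K_r$ gives
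$$\|G\|_F^2\le2\langle Y-K_r,G\rangle\le2\sqrt{2r}\,\big(\|Y-K\|+\lambda_{r+1}\big)\|G\|_F .$$
For $r=\lceil r_0\rceil$, this yields $\mathbb E\|G\|_F^2\lesssim n^2r^{-1-2a}$ and $\mathbb E\|G\|_*\lesssim nr^{-a}$. Consequently $\mathbb E\ell_G(\hat K_r)\lesssim r_0^{-1-2a}$. By Lemma 8, $\mathbb E\ell_E(\hat K_r^{1/2})\lesssim r_0^{-a}$.

**Part (i), lower bound.** We distinguish two cases.

- **Case $r\le r_0$.** Let $N$ be the least $d$-th power with $N\ge2r_0$. Take $k_{N,\beta}$ with $\beta=c_0N^{-a}$, and spread the positions evenly over the cube centers. Then $K$ has $N$ eigenvalues of size at least $\beta\lfloor n/N\rfloor$. By the Eckart–Young theorem, estimators of rank at most $r$ have $\ell_G\gtrsim r_0^{-1-2a}$ and $\ell_E\gtrsim r_0^{-a}$.

- **Case $r>r_0$.** Take $k\equiv1/2$. With probability at least $1/2$, we have $\|E\|\lesssim\nu$ and there are at least $S/8$ edges. The latter implies $\|E\|_F^2\ge n\nu^2/16$.

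  Since $\operatorname{tr}E=0$, the positive eigenvalues of $E$ sum to $\|E\|_*/2\ge\|E\|_F^2/(2\|E\|)\gtrsim n\nu$. Each is $\lesssim\nu$, so at least $cn$ of them are $\gtrsim\nu$. The same holds for $Y\succeq E-I/2$, because $\nu\ge\sqrt n$.

  Here $K$ has rank one. The Eckart–Young theorem therefore gives $\ell_G\gtrsim r_0\nu^2/n^2=r_0^{-1-2a}$ and $\ell_E\gtrsim r_0\nu/n=r_0^{-a}$.

**Part (ii).** We follow the cumulant count of Luo and Gao (2024). Let $N\ge6$ be the least $d$-th power with $N\ge r_0$. Take $k_{N,\beta}$ with $\beta=c_0N^{-a}(\Delta+1)^{-2}$, and draw the positions independently and uniformly from the cube centers. Then $K_{il}=\frac12+\beta\theta_{il}$, where $\theta_{il}$ is the indicator of $x_i=x_l$.

Apply Lemma 10 to $\theta_{12}$, with $\tau_0=\rho/2$ and $\tau_1=3/4$. We have $\kappa_\emptyset=1/N$. For a nonempty edge set $F$, the cumulant $\kappa_F$ equals $(\rho\beta)^{|F|}$ times the joint cumulant of $\theta_{12}$ and $(\theta_e)_{e\in F}$. It vanishes in two situations.

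- If $F$ together with the edge $\{1,2\}$ is disconnected, the variables split into independent groups.
- If $F$ has no path from $1$ to $2$, then $\theta_{12}$ is independent of $(\theta_e)_{e\in F}$. To see this, apply a uniformly random permutation of the centers to the component of node $2$.

Every remaining $F$ is connected and contains nodes $1$ and $2$. Suppose that it has $v$ vertices and $e$ edges, so that $v-1\le e\le\Delta$. Expand the cumulant as a sum over set partitions of its $e+1$ variables. The moment of a block is $N^{-h}$, where $h$ is the size of a spanning forest of the block. These forests together connect all $v$ vertices, so each product of moments is at most $N^{-(v-1)}$. The absolute values of the coefficients sum to at most $(e+1)^e$. Hence
$$|\kappa_F|\le\big(\rho\beta(\Delta+1)\big)^eN^{-(v-1)} .$$

There are at most $n^{v-2}(\Delta+1)^{2e}$ such sets $F$. Put $t=8\rho\beta^2(\Delta+1)^4=8c_0^2\rho N^{-2a}$. Then $t\le1/2$ and $nt/N^2\le1/2$. The sum in Lemma 10 is therefore at most
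$$N^{-2}+\sum_{v\ge2}\ \sum_{e\ge v-1}n^{v-2}N^{-2(v-1)}t^e\le\frac{1+4t}{N^2}\le\frac3{N^2}.$$
Every polynomial of degree at most $\Delta$ thus estimates $K_{12}$ with mean squared error at least $\beta^2(1/N-3/N^2)\ge\beta^2/(2N)$. The same holds for every off-diagonal entry, which proves the claim. ∎

#### B.2.5 Proof of Corollary 5

Let $\varepsilon^2$ be the stated rate.

**Upper bound.** By Theorem 1, $\mathcal K$ has an $\varepsilon$-net of log-size $\lesssim m\varepsilon^2$. Let $Z_l$ be the label in model (i), and the product of the two observed values in model (ii). Given the pair, $Z_l$ has mean $k(X_l,X_l')$ and is sub-exponential with an absolute constant. Lemma 13 therefore applies with a small absolute constant in place of $\rho$, and it gives risk $\lesssim\varepsilon^2$.

**Lower bound.** Choose $M$, $N$ and $\gamma$ as in Section B.2.2, with $S=m$ and $N_G=N_*$. Then $\gamma^2\asymp\varepsilon^2$ and $\gamma^2\le c_0^2MN/m$. By Lemma 14(ii), flipping one sign leaves $k_\omega(x,x)$ unchanged and changes $k_\omega$ by $\lesssim\gamma^2/(MN)$ in squared $L^2$ norm.

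In both models, the conditional KL divergence of one observation is $\lesssim$ the squared change of $k_\omega(X_l,X_l')$. In model (i), this is (5). In model (ii), it holds because the two bivariate Gaussian covariance matrices have eigenvalues in $[1,3]$.

The total divergence is thus $\lesssim m\gamma^2/(MN)\le c_0^2$. Under uniform $\omega$, Lemma 7(i) gives mean squared error at least $\gamma^2/2$ at every point of every product of a coarse and a fine plateau. These products have total measure $16^{-d}$. ∎
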